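# A Short Convergence Proof for Multi-Objective Bilevel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-objective bilevel learning (MOBL) seeks a Pareto-stationary point of several objectives that depend on the solution of a lower-level problem. The main theorem of Zhang et al. [1] gives an $\mathcal O(1/K)$ rate for their weighted-Chebyshev multi-hypergradient descent method (WC-MHGD). We give a short, self-contained proof. One scalar recursion bounds the hypergradient error by a small fraction of the update direction plus an explicit remainder, and one descent inequality absorbs that fraction. The argument covers both deterministic options and the stochastic algorithm. We recover the deterministic bounds with their printed constants, subject to two qualifications that the original proof uses implicitly and that counterexamples show to be necessary. We also obtain the rate for a fixed trade-off parameter, and a better dependence on the condition number in the stochastic case.

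## 1 Introduction

**1) Background and motivation:** An MOBL problem has the form

$$\min_{x\in\mathbb R^p}\Phi(x)=[\phi_1(x),\dots,\phi_S(x)],\qquad \phi_s(x)=f^{(s)}(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^q}g(x,y).$$

WC-MHGD estimates each $\nabla\phi_s$ by a Neumann series (NS) or by conjugate gradients (CG). It then combines the estimates through a quadratic program with a preference vector $r$ and a trade-off parameter $u$. Our subject is its convergence theorem [1, Theorem 5.5], together with the stochastic counterpart [1, Theorem 5.7].

**2) Technical challenges:** The inner solvers are warm-started, so errors and steps feed back into each other. The proof in [1] relies on a smoothness estimate and three error lemmas adapted from [2], all stated without proof. It then runs a separate telescoping argument for each estimator. The CG and stochastic arguments involve double geometric sums of past hypergradients. The NS argument takes a uniform bound on the warm-start error for granted.

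**3) Main contributions:**

- We compare the error with the *computed direction*, in root-mean-square norm over the whole run. All three estimators then satisfy the same scalar recursion, which one triangle inequality solves (Lemma 1). The double sums and the uniform warm-start bound are no longer needed.
- A single descent argument (Lemma 2) gives both theorems. We prove every bilevel estimate that we use. Beyond calculus, only the textbook convergence rate of CG is quoted.
- We make two qualifications of [1, Theorem 5.5] explicit. First, $u$ must be small, as [1, Lemma 5.4] requires. Second, the smoothness constant $L_\phi$ in the leading term must be read as $1/(3\beta)$, where $\beta$ is the outer step-size. These agree whenever $L_\phi\ge2$. If either qualification is dropped, the printed statement is false (Section 6).

## 2 Related Work

The closest works are [1] and the single-objective analysis [2] on which it rests. Smoothness of the hypergradient is due to Ghadimi and Wang [3]. The Jacobian recursion that we use for NS is standard [2, 4]. Controlling warm-start errors by outer steps appears in [2, 5] and in the tracking analysis of Suonperä and Valkonen [6]. We reuse these ideas, and our contribution is to reduce them to one recursion.

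The quadratic program of WC-MHGD is the dual of the direction-finding problem in Pshenichnyi's linearization method for minimax problems [7]. Using $\max_s r_s\phi_s$ as a potential, as in Lemma 2(ii), is the classical idea behind that method. Gao et al. [8] derive descent for the exact weighted-Chebyshev step and assume a descent condition for biased or stochastic directions. The later paper [9] studies a different, penalty-based algorithm. We know of no other proof of the theorems of [1].

## 3 Multi-Objective Bilevel Learning: A Primer

**1) Deterministic and stochastic versions:** In the stochastic version, $f^{(s)}=\mathbb E F^{(s)}(\cdot;\xi)$ and $g=\mathbb E G(\cdot;\zeta)$. Derivatives are estimated by averages over fresh, independent batches.

**2) Stationarity measure:** Fix $r$ in the simplex with all $r_s>0$, and put $r_{\max}=\max_s r_s$. For an iterate $x_k$ with simplex weights $\lambda_k$, the quantity bounded in [1] is $\|\bar d_k\|^2$, where

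$$\bar d_k=\sum_s r_s\lambda_{k,s}\nabla\phi_s(x_k).$$

If $\bar d_k=0$, then $x_k$ is Pareto stationary. We write $W(x)=\max_s r_s\phi_s(x)$ for the Chebyshev value.

## 4 The WC-MHGD Algorithms

### 4.1 Preliminaries

For $z=(x,y)$, let $H(z)=\nabla_y^2g(z)$ and $J(z)=\nabla^2_{xy}g(z)\in\mathbb R^{p\times q}$. Define the following functions of $z$:

$$Y=-JH^{-1},\qquad P=[\,I\ \ Y\,],\qquad v_s=H^{-1}\nabla_yf^{(s)},\qquad h_s=P\nabla f^{(s)}=\nabla_xf^{(s)}-Jv_s .$$

By the implicit function theorem, $z^*(x)=(x,y^*(x))$ has Jacobian $P(z^*(x))^\top$. Hence $\nabla\phi_s=h_s\circ z^*$.

### 4.2 The Deterministic Algorithm

Iteration $k$ starts from $y_k^0=y_{k-1}^D$, with $y_0^0=y_0$. It takes $D$ steps $y_k^{t+1}=y_k^t-\alpha\nabla_yg(x_k,y_k^t)$. Put $z_k=(x_k,y_k^D)$ and $z_k^*=z^*(x_k)$. There are two estimators.

- **CG.** Run $N$ CG steps on $H(z_k)v=\nabla_yf^{(s)}(z_k)$, starting from $v^0_{s,k}=v^N_{s,k-1}$, with $v^0_{s,0}=v_0$. Set $\hat\nabla\phi_s(x_k)=\nabla_xf^{(s)}(z_k)-J(z_k)v^N_{s,k}$.
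- **NS.** Let $Y_0=0$ and $Y_{t+1}=Y_t(I-\alpha H_t)-\alpha J_t$, where $H_t,J_t$ are evaluated at $(x_k,y_k^t)$. Set $\hat\nabla\phi_s(x_k)=\nabla_xf^{(s)}(z_k)+Y_D\nabla_yf^{(s)}(z_k)$.

The NS estimator is that of [2, Proposition 2], written as a recursion. Its transcription in [1] has two misprints: the factor $\alpha$ is missing inside the product, and the sum should end at $D-1$.

With $d(\lambda)=\sum_s r_s\lambda_s\hat\nabla\phi_s(x_k)$, the update is

$$\lambda_k\in\arg\min_{\lambda\ge0,\ \mathbf 1^\top\lambda=1}\Big\{\|d(\lambda)\|^2-u\sum_s\lambda_sr_s\phi_s(x_k)\Big\},\qquad d_k=d(\lambda_k),\qquad x_{k+1}=x_k-\beta d_k. \tag{1}$$

All our results allow $u>0$ to vary with $k$ within the stated ranges.

### 4.3 The Stochastic Algorithm

The inner steps use batches of size $T$ and $\alpha=2/(L+\mu)$, with $L,\mu$ as in Section 5. Fix $0<\eta\le1/L$ and put $\vartheta=1-\eta\mu$. At $z_k$, form a gradient estimate $\nabla F^{(s)}$ from $D_f$ samples and an estimate $\hat J$ from $D_g$ samples. For $i=1,\dots,Q$, form an estimate $\hat H_i$ from $\lceil BQ\vartheta^{i-1}\rceil\ge1$ samples. Update (1) is then applied with

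$$w_0=\nabla_yF^{(s)},\qquad w_i=(I-\eta\hat H_i)w_{i-1},\qquad \hat v=\eta\sum_{i=0}^Qw_i,\qquad \hat\nabla\phi_s(x_k)=\nabla_xF^{(s)}-\hat J\hat v .$$

## 5 Pareto-Stationarity Convergence Analysis

We work under the assumptions of [1], writing $\mu$ for its $\mu_g$.

**Assumption 1 (Strong Convexity).** Each $g(x,\cdot)$ is $\mu$-strongly convex.

**Assumption 2 (Smoothness).** Each $f^{(s)}$ is $M$-Lipschitz. The gradients $\nabla f^{(s)}$ and $\nabla g$ are $L$-Lipschitz, $J$ is $\tau$-Lipschitz, and $H$ is $\rho$-Lipschitz.

**Assumption 3 (Stochastic Setting Only).** Assumptions 1 and 2 hold for every sample, and $\mathbb E\|\nabla G(z;\zeta)-\nabla g(z)\|^2\le\sigma^2$.

Put $\kappa=L/\mu$, $\theta=1-\alpha\mu$, $R_0=\|y_0-y^*(x_0)\|$, and

$$\omega=2\sqrt\kappa\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^N,\qquad m=\frac{M(\tau+\kappa\rho)}{\mu},\qquad \ell=\kappa L+m,\qquad \psi=\kappa L\theta^D+m\theta^{(D-1)/2}.$$

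The smoothness constant of [1] is

$$L_\phi=L+\frac{2L^2+\tau M^2}{\mu}+\frac{\rho LM+L^3+\tau LM}{\mu^2}+\frac{\rho L^2M}{\mu^3}.$$

Three of its terms add up to $\kappa\ell$, so $\kappa\ell\le L_\phi$. Throughout, the parameters satisfy

$$0<\alpha\le\frac2{L+\mu},\qquad \beta=\min\Big\{\frac1{2(1+L_\phi)r_{\max}},\frac1{3L_\phi}\Big\},\qquad \max\Big\{\theta^{(D-1)/2},\ \omega,\ \frac1K\Big\}\le\frac1{100}, \tag{2}$$

where the condition on $\omega$ applies only to CG. Every $\alpha\le1/L$ is allowed. The last condition holds once $D\ge1+10/(\alpha\mu)$, $N\ge\frac12\sqrt\kappa\log(200\sqrt\kappa)$ and $K\ge100$. These thresholds do not depend on the target accuracy $\epsilon$. They lie within the requirements $D\ge\Theta(\kappa\log\frac1\epsilon)$, $N\ge\Theta(\sqrt\kappa\log\frac1\epsilon)$ and $K\ge\Theta(\kappa^3/\epsilon)$ of [1], whose notation takes $\alpha$ of order $1/L$ and suppresses logarithms of problem constants.

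For a sequence $w=(w_k)$, define

$$|w|_K=\Big(\frac1K\sum_{k=0}^{K-1}\mathbb E\|w_k\|^2\Big)^{1/2}.$$

Let $e_{s,k}=\hat\nabla\phi_s(x_k)-\nabla\phi_s(x_k)$ and $e=\max_s|e_s|_K$. Two lemmas carry the analysis. All proofs are in Appendix A.

**Lemma 1 (Relative Error).** *For every choice of $u$,*

$$e\le\tfrac1{50}|d|_K+2\mathcal E,\qquad \mathcal E:=\frac a{\sqrt K}+b,$$

*where $a$ and $b$ are as follows.*

| Estimator | $a$ | $b$ |
|---|---|---|
| NS | $\psi R_0$ | $\kappa M\theta^D$ |
| CG | $2\ell\theta^DR_0+\omega L\max_s\lVert v_0-v_s(z_0^*)\rVert$ | $0$ |
| Stochastic | $\ell\theta^DR_0$ | $\ell\sigma/\sqrt{L\mu T}+n$ |

*Here $n=\kappa M\big(D_f^{-1/2}+D_g^{-1/2}+B^{-1/2}+\vartheta^{Q+1}\big)$.*

**Lemma 2 (Descent).** *The bound $|\bar d|_K^2\le4Z+440\mathcal E^2$ holds in each of the following cases.*

*(i) $Z=\dfrac{r_{\max}\mathbb E[\phi_s(x_0)-\phi_s(x_K)]}{\beta K}+\dfrac U2$, where $s$ and $U\ge0$ satisfy*

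$$2r_{\max}\langle\hat\nabla\phi_s(x_k),d_k\rangle\ge\|d_k\|^2-U\qquad(0\le k<K). \tag{3}$$

*(ii) $Z=\dfrac{\mathbb E[W(x_0)-W(x_K)]}{\beta K}$, where $u\le2/\beta$.*

*Moreover, in the deterministic setting, for every $U>0$ there is $u_0>0$ such that (3) holds for all $s$ whenever $u\le u_0$.*

**1) Convergence rate of the deterministic algorithm:** Let $\bar L=1/(3\beta)$, which equals $L_\phi$ if $L_\phi\ge2$. The error terms of [1, Theorem 5.5] are built from

$$\Lambda=4m^2\theta^{D-1}+2L^2(1+\kappa)^2\theta^D,\qquad \delta=\Gamma\theta^D+6L^2\kappa\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2N},$$

$$\Omega=4\beta^2\Big(\kappa^2+\frac{ML}{\mu^2}+\frac{ML\kappa}{\mu^2}\Big)^2,\qquad \chi_0=R_0^2+\max_s\|v_0-v_s(z_0^*)\|^2 .$$

That statement suppresses the index $s$ in $\chi_0$ and leaves two positive constants, $\chi$ and $\Gamma$, unspecified. We take $\chi=2R_0^2+M^2/L^2$ and any $\Gamma\ge\ell^2$. The value of $\Gamma$ in the appendix of [1] qualifies.

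**Theorem 1 (Deterministic Rate; [1, Theorem 5.5]).** *Suppose that Assumptions 1 and 2 and condition (2) hold, with $\theta>0$. For all sufficiently small $u>0$ and every $s$, the following bounds hold.*

- *With the NS option,*

$$\frac1K\sum_{k=0}^{K-1}\|\bar d_k\|^2\le\frac{24r_{\max}\bar L\,(\phi_s(x_0)-\phi_s(x_K))}K+(12+24r_{\max}L_\phi)\big(\Lambda\chi+\kappa^2M^2\theta^{2D}\big).$$

- *With the CG option,*

$$\frac1K\sum_{k=0}^{K-1}\|\bar d_k\|^2\le\frac{12r_{\max}\bar L\,(\phi_s(x_0)-\phi_s(x_K)+\delta\chi_0)}K+24(r_{\max}L_\phi+1)M^2\delta\,\Omega^{3/2}+6\delta\chi_0 .$$

*Both bounds also hold, for any $\theta\ge0$ and any $u$, on every run that satisfies (3) with $U=0$.*

The proof in [1] requires $u$ to be chosen so that (3) holds with $U=0$. The last sentence of the theorem therefore covers every run to which that proof applies.

The admissible range of $u$ in Theorem 1 may depend on $D$, $N$ and $K$. Lemma 2(ii) gives the same rate for every $u\le2/\beta$, with the decrease of $W$ in place of that of $\phi_s$.

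Below, $\mathcal O$ hides $L,M,\tau,\rho$, the initial errors, and the initial gap $W(x_0)-\inf W$. This gap is finite as soon as one $\phi_s$ is bounded below, which the complexity statements of [1] also need. Thus $\ell=\mathcal O(\kappa^2)$ and $1/\beta=\mathcal O(L_\phi)$, where $L_\phi=\Theta(\kappa^3)$. As in [1], $\mathsf{Gc}$, $\mathsf{JV}$ and $\mathsf{HV}$ count gradients, Jacobian-vector products and Hessian-vector products.

**Corollary 1 (Deterministic Oracle Complexity).** *For every $u\le2/\beta$, both options reach $|\bar d|_K^2\le\epsilon$ with $\mathsf{Gc}(f)=\mathcal O(\kappa^3S/\epsilon)$ and $\mathsf{Gc}(g)=\widetilde{\mathcal O}(\kappa^4/\epsilon)$. For NS, $\mathsf{JV}$ and $\mathsf{HV}$ are $\widetilde{\mathcal O}(\kappa^4S/\epsilon)$. For CG, $\mathsf{JV}=\mathcal O(\kappa^3S/\epsilon)$ and $\mathsf{HV}=\widetilde{\mathcal O}(\kappa^{3.5}S/\epsilon)$.*

**2) Convergence rate of the stochastic algorithm:**

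**Theorem 2 (Stochastic Rate).** *Suppose that Assumptions 1–3 and condition (2) hold and that $\theta^{2D}\le1/\kappa$. For every $u\le2/\beta$,*

$$\frac1K\sum_{k=1}^K\mathbb E\|\bar d_k\|^2=\mathcal O\Big(\frac{L_\phi}K+\frac{\kappa^5\sigma^2}T+\frac{\kappa^2}{D_g}+\frac{\kappa^2}{D_f}+\frac{\kappa^2}B+\kappa^2(1-\eta\mu)^{2Q}\Big).$$

The conditions on $D$ are met with $D=\mathcal O(\kappa\log2\kappa)$. The bound implies that of [1, Theorem 5.7]. There the last five terms are larger by a factor $\kappa^3$, and two further terms appear, both nonnegative in the regime $\gamma<1$ used in its proof.

## 6 Counterexamples

We show that the qualifications in Theorem 1 are needed. Take $p=q=1$, $S=2$, $r=(\frac12,\frac12)$ and $g=\mu y^2/2$, with $M=1$, $L=2\mu$, $\tau=\rho=\mu^2$ and $\alpha=1/L$. The objectives below do not involve $y$, so both estimators are exact. For fixed $K$, all error terms in Theorem 1 tend to zero as $D,N\to\infty$.

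**1) The trade-off parameter:** Let $f^{(1)}=x$, $f^{(2)}=-x$ and $x_0=\beta/4$. Problem (1) minimizes $d^2-ux_kd$ over $d\in[-\frac12,\frac12]$.

If $u\ge4/\beta$, then $x_k=(-1)^k\beta/4$ and $\|\bar d_k\|^2=\frac14$ for all $k$, so the method does not converge.

If $0<u<4/\beta$, then $x_K=(1-\beta u/2)^Kx_0<x_0$, so $\phi_2(x_0)-\phi_2(x_K)<0$. Both right-hand sides are then negative for $s=2$ and large $D,N$.

Hence no fixed $u>0$ gives the printed bounds for all $s,D,N$. If instead $L=\mu$, then $\theta=0$ and the error terms vanish identically. The bounds then fail for every $u>0$ when $K$ is even, which explains the condition $\theta>0$.

**2) The leading constant:** Let $f^{(1)}=f^{(2)}=x$. For every $u$, we have $\bar d_k=\frac12$ and $\phi_s(x_0)-\phi_s(x_K)=\beta K/2$, with $\beta\le1$. If $L_\phi$ is used in place of $\bar L$, the leading terms are at most $6L_\phi=162\mu$ in the limit $D,N\to\infty$. For small $\mu$, this is less than the left-hand side $\frac14$.

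## 7 Conclusion

The convergence theory of WC-MHGD reduces to two facts. Warm starts keep the hypergradient error below a small fraction of the direction, up to an explicit remainder. The optimality condition of the quadratic program supplies enough descent to absorb that fraction.

## Appendix A: Theoretical Proofs

### A.1 Regularity of the hypergradient

**Lemma 3 (Regularity).** *We have $\|P\|\le\kappa$ and*

$$\|J(z')+Y(z)H(z')\|\le(\tau+\kappa\rho)\|z'-z\|. \tag{4}$$

*The maps $h_s$ and $Lv_s$ are $\ell$-Lipschitz. Consequently, $z^*$ is $\kappa$-Lipschitz, $\|\nabla\phi_s\|\le\kappa M$, and $\nabla\phi_s$ is $L_\phi$-Lipschitz.*

*Proof.* Since $\nabla_yg$ is $L$-Lipschitz, $\|Jw\|^2+\|Hw\|^2\le L^2\|w\|^2$ for all $w$. Taking $w=H^{-1}w'$ with $\|w'\|=1$ gives $\|P\|^2=\|Y\|^2+1\le\kappa^2$.

The matrix in (4) vanishes at $z'=z$ and is $(\tau+\kappa\rho)$-Lipschitz in $z'$, which proves (4). Multiplying it on the right by $H(z')^{-1}$ gives $Y(z)-Y(z')$. So $Y$ is $(\tau+\kappa\rho)/\mu$-Lipschitz, and $h_s=P\nabla f^{(s)}$ has Lipschitz constant at most $\kappa L+m=\ell$.

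Likewise,

$$v_s(z')-v_s(z)=H(z')^{-1}\big[\nabla_yf^{(s)}(z')-H(z')v_s(z)\big].$$

The bracket vanishes at $z'=z$ and is $(L+\rho M/\mu)$-Lipschitz in $z'$. So $Lv_s$ has Lipschitz constant at most $\kappa(L+\rho M/\mu)\le\ell$. The remaining claims follow from Section 4.1 and $\kappa\ell\le L_\phi$. ∎

### A.2 Proof of Lemma 1

Fix $s$. For each estimator we find numbers $A_k\ge\|e_{s,k}\|$ with

$$A_0\le a+b,\qquad A_{k+1}\le\tfrac12A_k+\tfrac1{100}\|d_k\|+b. \tag{5}$$

This suffices. Delaying a sequence by one index and inserting a zero does not increase $|\cdot|_K$. The triangle inequality therefore gives

$$|A|_K\le\tfrac12|A|_K+\tfrac1{100}|d|_K+\frac a{\sqrt K}+b,$$

which rearranges to the lemma.

Write $R_k=\|y_k^0-y^*(x_k)\|$ and $\hat R_k=\|z_k-z_k^*\|$ for the errors before and after the inner loop. Since $\|I-\alpha H\|\le\theta$, each exact inner step contracts by $\theta$. Thus $\hat R_k\le\theta^DR_k$ in the deterministic setting. Lemma 3 and $\kappa\ell\beta\le\frac13$ give

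$$\ell\|z_{k+1}^*-z_k^*\|\le\tfrac13\|d_k\|,\qquad\text{hence}\qquad \ell R_{k+1}\le\ell\hat R_k+\tfrac13\|d_k\|. \tag{6}$$

**NS option.** With $Y^*=Y(z_k^*)$,

$$Y_{t+1}-Y^*=(Y_t-Y^*)(I-\alpha H_t)-\alpha(J_t+Y^*H_t).$$

By (4), the last term has norm at most $\alpha(\tau+\kappa\rho)\theta^tR_k$. Hence

$$\|Y_D-Y^*\|\le\kappa\theta^D+\alpha D\theta^{D-1}(\tau+\kappa\rho)R_k .$$

The AM–GM inequality gives $D\theta^{(D-1)/2}\le\sum_{t<D}\theta^t\le1/(\alpha\mu)$. Also,

$$e_{s,k}=P(z_k^*)\big[\nabla f^{(s)}(z_k)-\nabla f^{(s)}(z_k^*)\big]+(Y_D-Y^*)\nabla_yf^{(s)}(z_k).$$

Therefore

$$\|e_{s,k}\|\le\kappa L\hat R_k+M\|Y_D-Y^*\|\le\psi R_k+b=:A_k.$$

By (2), $\psi\le\ell/100$. So (6) gives $A_{k+1}\le\theta^DA_k+\frac1{300}\|d_k\|+b$, which proves (5).

**CG option.** For a symmetric positive definite system with condition number at most $\kappa$, $N$ steps of CG multiply the error in the energy norm by at most $2\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^N$ [10]. They therefore multiply the Euclidean error by at most $\omega$.

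Put $V_k=\|v^0_{s,k}-v_s(z_k^*)\|$. Since $Lv_s$ is $\ell$-Lipschitz,

$$L\|v^N_{s,k}-v_s(z_k)\|+\ell\hat R_k\le\omega(LV_k+\ell\hat R_k)+\ell\hat R_k\le\omega LV_k+2\theta^D\ell R_k=:A_k .$$

The left side bounds $\|e_{s,k}\|$, because $\|J\|\le L$ and $h_s$ is $\ell$-Lipschitz. It also bounds both $\ell\hat R_k$ and $L\|v^N_{s,k}-v_s(z_k^*)\|$. By (6), both $\ell R_{k+1}$ and $LV_{k+1}$ are then at most $A_k+\frac13\|d_k\|$. Thus

$$A_{k+1}\le(\omega+2\theta^D)\big(A_k+\tfrac13\|d_k\|\big)\le\tfrac3{100}\big(A_k+\tfrac13\|d_k\|\big),$$

which proves (5).

**Stochastic estimator** (needed only for Theorem 2). In this part, the norm of a random vector means $(\mathbb E\|\cdot\|^2)^{1/2}$, including in (5) and (6).

Each inner step multiplies the mean squared error by at most $\theta^2$ and adds at most $\alpha^2\sigma^2/T$. Since $1-\theta^2=\alpha^2L\mu$,

$$\hat R_k\le\theta^DR_k+\sigma/\sqrt{L\mu T}.$$

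With all derivatives evaluated at $z_k$, the definitions give

$$\hat\nabla\phi_s(x_k)-h_s(z_k)=P(\nabla F^{(s)}-\nabla f^{(s)})+(J-\hat J)\hat v+Y(H\hat v-w_0),$$

and telescoping $w_{i-1}-w_i=\eta\hat H_iw_{i-1}$ gives

$$H\hat v-w_0=-(I-\eta H)w_Q+\eta\sum_{i=1}^Q(H-\hat H_i)w_{i-1}.$$

Almost surely, $w_i$ has length at most $\vartheta^iM$, so $\hat v$ has length at most $M/\mu$. By independence of the samples, the first two terms in the first identity have norms at most $\kappa M/\sqrt{D_f}$ and $\kappa M/\sqrt{D_g}$.

In the second identity, the first term has norm at most $\vartheta^{Q+1}M$. The second is a sum of martingale differences, so its squared norm is at most

$$\eta^2\sum_{i=1}^Q\frac{L^2M^2\vartheta^{2(i-1)}}{BQ\vartheta^{i-1}}\le\frac{M^2}B .$$

Hence $\|e_{s,k}\|\le\ell\hat R_k+n=:A_k$, and $A_0\le a+b$. Finally, (6) gives $A_{k+1}\le\theta^D(A_k+\frac13\|d_k\|)+b$, which proves (5). ∎

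### A.3 Proof of Lemma 2

At $\lambda_k$, the derivative of the objective in (1) toward the $s$-th vertex of the simplex is nonnegative. Since $\sum_j\lambda_{k,j}r_j\phi_j(x_k)\le W(x_k)$, this gives

$$r_s\langle\hat\nabla\phi_s(x_k),d_k\rangle\ge\|d_k\|^2-\tfrac u2\big(W(x_k)-r_s\phi_s(x_k)\big). \tag{7}$$

Smoothness and $\beta L_\phi\le\frac13$ give

$$\phi_s(x_{k+1})\le\phi_s(x_k)-\beta\langle\hat\nabla\phi_s(x_k),d_k\rangle+\beta\|e_{s,k}\|\|d_k\|+\tfrac\beta6\|d_k\|^2. \tag{8}$$

Put $\bar e_k=\sum_sr_s\|e_{s,k}\|$. Then $\|\bar d_k-d_k\|\le\bar e_k$ and $|\bar e|_K\le e$.

In case (i), multiply (8) by $r_{\max}\le1$ and use (3):

$$\tfrac13\|d_k\|^2-\|e_{s,k}\|\|d_k\|\le\frac{r_{\max}(\phi_s(x_k)-\phi_s(x_{k+1}))}\beta+\frac U2 .$$

In case (ii), multiply (8) by $r_s$ and use (7). Since $\beta u/2\le1$, we have $r_s\phi_s+\frac{\beta u}2(W-r_s\phi_s)\le W$. Maximizing over $s$ gives

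$$\tfrac13\|d_k\|^2-\bar e_k\|d_k\|\le\frac{W(x_k)-W(x_{k+1})}\beta .$$

Let $X=|d|_K$. In both cases, averaging and the Cauchy–Schwarz inequality give $\frac13X^2-eX\le Z$. Since $|\bar d|_K\le X+e$,

$$|\bar d|_K^2-4Z\le-\tfrac13X^2+6eX+e^2\le-\tfrac16X^2+55e^2\le440\mathcal E^2 .$$

The last step uses $e^2\le X^2/1250+8\mathcal E^2$, which follows from Lemma 1.

For the final assertion, note that $X\le|\bar d|_K+e\le\kappa M+X/50+2\mathcal E$. This bounds $X$ independently of $u$. Since $\|x_k-x_0\|\le\beta KX$, the iterates lie in a ball that does not depend on $u$. On that ball, all the continuous functions $W/r_s-\phi_s$ are at most some $C>0$. Multiplying (7) by $2r_{\max}/r_s\ge1$ gives (3) whenever $u\le u_0:=U/C$. ∎

### A.4 Proof of Theorem 1

It remains to compare constants. With $\Delta_s=\phi_s(x_0)-\phi_s(x_K)$, Lemma 2(i) reads

$$0\le|\bar d|_K^2\le\frac{12r_{\max}\bar L\Delta_s}K+2U+440\mathcal E^2. \tag{9}$$

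**CG option.** Take $U=M^2\delta\,\Omega^{3/2}$. By Cauchy–Schwarz, $a^2\le(4\ell^2\theta^{2D}+L^2\omega^2)\chi_0\le\delta\chi_0$. Hence $440\mathcal E^2=440a^2/K\le6\delta\chi_0$, and (9) implies the claim.

**NS option.** Take $U=r_{\max}L_\phi\Lambda\chi$. The right side of (9) is nonnegative, so we may double it, whatever the sign of $\Delta_s$. We have $\psi^2\le\Lambda$, $b^2\le\theta^D\Lambda M^2/(2L^2)$ and $\theta^D\le10^{-4}$. Thus

$$880\mathcal E^2\le1760\Big(\frac{a^2}K+b^2\Big)\le\Lambda\Big(18R_0^2+\frac{M^2}{L^2}\Big)\le12\Lambda\chi .$$

Together with $4U\le24r_{\max}L_\phi\Lambda\chi$, this implies the claim.

For $\theta>0$, both choices of $U$ are positive, so Lemma 2 guarantees (3) for all sufficiently small $u$. A run that satisfies (3) with $U=0$ satisfies it with every $U\ge0$, which gives the last sentence of the theorem. ∎

### A.5 Proofs of Corollary 1 and Theorem 2

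For $u\le2/\beta$, Lemma 2(ii) gives

$$|\bar d|_K^2\le\frac{4(W(x_0)-\inf W)}{\beta K}+\frac{880a^2}K+880b^2. \tag{10}$$

For Corollary 1, take $\alpha=1/L$, $K=\Theta(\kappa^3/\epsilon)$, $D=\Theta(\kappa\log(\kappa/\epsilon))$ and $N=\Theta(\sqrt\kappa\log(\kappa/\epsilon))$. With large enough constants, (2) holds and the right side of (10) is at most $\epsilon$. Each iteration uses $\mathcal O(S)$ upper-level gradients and $D$ lower-level gradients. NS adds $\mathcal O(DS)$ products of each kind, evaluated by backpropagation. CG adds $S$ Jacobian-vector products and $\mathcal O(NS)$ Hessian-vector products. Multiplying by $K$ gives the stated counts.

For Theorem 2, apply (10) to the $K+1$ iterations $k=0,\dots,K$ and drop the term $k=0$. This costs at most a factor $2$. Since $\ell=\mathcal O(\kappa^2)$ and $\theta^{2D}\le1/\kappa$, we have $a^2=\mathcal O(\kappa^3)=\mathcal O(L_\phi)$ and

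$$b^2=\mathcal O\Big(\frac{\kappa^5\sigma^2}T+\frac{\kappa^2}{D_f}+\frac{\kappa^2}{D_g}+\frac{\kappa^2}B+\kappa^2\vartheta^{2Q}\Big).$$

Substituting these into (10) completes the proof. ∎
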